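# Why $u^m$ and $u\cdot\log(u)$ Follow from Normalization-Invariance in Fuzzy Clustering: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kosheleva, Kreinovich, and Kanzawa classified the fuzzy clustering objectives $\sum (A(u)\cdot J+B(u))$ whose comparisons survive a rescaling of the membership degrees $u$. For measurable $A$ and $B$, with $A$ non-constant on positive degrees, the pairs $(A,B)$ are $(u^m,\,c\,u^m)$ with $m\neq 0,1$ and $(u,\,c\,u\log u)$, up to a common nonzero factor and an affine term in $B$. We give a short, self-contained proof. One extra cluster, used as a counterweight, turns the invariance condition into an identity, and two substitutions into this identity lead to $A$ and $B$.

**Keywords:** fuzzy clustering, normalization-invariance, Cauchy functional equation

## 1 Formulation of the Problem

**Fuzzy clustering: a brief reminder.** In fuzzy clustering, object $x$ belongs to cluster $i$ to some degree $u_{xi}\ge 0$. Let $J_{xi}$ be the squared distance from $x$ to the center of cluster $i$. One chooses the degrees and the centers by minimizing

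$$F=\sum_{x,i}\bigl(A(u_{xi})\cdot J_{xi}+B(u_{xi})\bigr),\tag{1}$$

with the total degree of each object held fixed. The standard choices of $A$ and $B$ are powers and $u\log u$.

**What is known.** The question of why powers appear here was considered in [1]. Kosheleva, Kreinovich, and Kanzawa [3, Proposition 2] derived both standard choices from one requirement: multiplying all degrees by the same positive number should not change which of two clusterings is better.

Their proof, the only one we know, runs through more than fifty numbered formulas. It finds $A$ by an orthogonality argument in four dimensions. It then reaches an equation for $B$ with two more unknown functions, which it solves by three separations of variables and a change of the unknown function. It quotes the measurable solutions of three Cauchy-type equations.

**What we do in this paper.** We derive the equations for both $A$ and $B$ from a single identity. No orthogonality argument is needed, and the equation for $B$ contains no other unknown function. The only analytic input is that measurable additive functions are linear, and we include a proof of this fact.

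**Which ideas are borrowed.** From [3] we keep the use of distances to create ties, and the auxiliary function $B(\lambda u)-\lambda^mB(u)$. Exchanging two factors to solve a functional equation is a well-known device. It also occurs in [3], and our use of it is closest to Leinster's [4, Theorem 3.1]. The counterweight adapts the familiar economic idea of measuring utility differences in units of one reference good. The argument for additive functions is due to Alexiewicz and Orlicz [2].

## 2 Our Proof

**Main idea: a counterweight.** We can cancel any difference between two values of $F$ by adding a cluster of degree 1 at suitable distances. Rescaling by $\lambda$ preserves the resulting tie and multiplies the counterweight by $A(\lambda)/A(1)$. So it must multiply the original difference by the same factor.

**Definition 1** (following [3]).

- A *method* is a pair $(A,B)$ of Lebesgue measurable functions $[0,\infty)\to\mathbb R$. It is *non-trivial* if $A$ is not constant on $(0,\infty)$.
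- The methods *equivalent* to $(A,B)$ are the pairs $(cA(u),\ cB(u)+c_0+c_1u)$ with $c>0$ and $c_0,c_1\in\mathbb R$.
- A *configuration* $P$ consists of finite arrays of degrees $u_{xi}\ge0$ and squared distances $J_{xi}\ge 0$. Its value $F(P)$ is given by (1). We write $\lambda P$ for the configuration with degrees $\lambda u_{xi}$ and the same $J_{xi}$.
- Configurations $P$ and $P'$ with the same objects and clusters are *comparable* if $\sum_i u_{xi}=\sum_i u'_{xi}$ for every $x$.
- A method is *normalization-invariant* if, for all comparable $P,P'$ and all $\lambda>0$, the inequality $F(P)\ge F(P')$ implies $F(\lambda P)\ge F(\lambda P')$.

At $u=0$, we assign the value 0 to $u\log u$ and to every power $u^m$ with $m\ne0$.

*Comment.* Three details of the statement printed in [3] need correction or clarification.

- Its invariance condition has unprimed degrees inside $B$ on both sides, so that $B$ would cancel. We use the intended condition, which appears in formulas (1) and (2) of [3].
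- "Non-constant" must refer to positive degrees, as it does when [3] infers $m\neq0$. Otherwise, $A(0)=2$, $A(u)=1$ for $u>0$, and $B=0$ would be a counterexample.
- An overall sign must be allowed: $(-u^2,0)$ is invariant, but equivalence permits only positive factors. If $A(1)>0$, no sign change is needed, and Proposition 2 below gives exactly the printed conclusion.

We begin with the classical fact about additive functions.

**Proposition 1.** *If a measurable real function $f$ on $\mathbb R$ or on $[0,\infty)$ satisfies $f(s+t)=f(s)+f(t)$ for all $s,t$, then $f(t)=f(1)\,t$.*

**Proof of Proposition 1** (after [2]). The function $g(t)=f(t)-f(1)\,t$ is additive and has period 1. Hence

$$\int_0^1\frac{dt}{1+|g(t)|}=\int_0^1\frac{dt}{1+|g(2t)|}=\int_0^1\frac{dt}{1+2|g(t)|}.$$

The last integrand is smaller than the first wherever $g(t)\neq0$, and equal to it elsewhere. So $g=0$ almost everywhere. For each $t$ we can therefore find $s$ with $g(s)=g(s+t)=0$, and then $g(t)=0$. ∎

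**Proposition 2.** *A non-trivial method $(A,B)$ is normalization-invariant if and only if $(A,B)$ or $(-A,-B)$ is equivalent to one of the following, for some real $c$:*

- *$(u^m,\ c\,u^m)$, where $m\neq0,1$;*
- *$(u,\ c\,u\log u)$.*

**Proof of Proposition 2.** Passing to an equivalent method, or to $(-A,-B)$, multiplies all differences $F(P)-F(P')$ between comparable configurations by one nonzero constant. This does not affect invariance (if the constant is negative, exchange $P$ and $P'$).

The two listed methods satisfy, respectively,

$$F(\lambda P)=\lambda^mF(P)\qquad\text{and}\qquad F(\lambda P)=\lambda F(P)+c\,\lambda\log\lambda\cdot\sum_{x,i}u_{xi}.$$

The last sum is the same for comparable configurations, so both methods are invariant.

Conversely, let $(A,B)$ be non-trivial and invariant. We use only configurations with one object. Invariance, applied in both directions, shows that rescaling preserves every tie $F(P)=F(P')$ between comparable configurations.

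If $A(1)=0$, then a single cluster of degree 1 has the same value for $J=1$ as for $J=0$. Rescaling this tie gives $A(\lambda)=0$ for all $\lambda>0$, contrary to non-triviality. So $A(1)\ne0$, and by the first paragraph we may assume that

$$A(1)=1,\qquad B(0)=B(1)=0.$$

*The counterweight.* Given comparable $P$ and $P'$, choose $K,K'\ge0$ with $F(P)+K=F(P')+K'$. Add to each configuration a cluster of degree 1, with squared distance $K$ and $K'$, respectively. The enlarged configurations are comparable and tied. Rescaling, and cancelling $B(\lambda)$, gives $F(\lambda P)+A(\lambda)K=F(\lambda P')+A(\lambda)K'$. Thus

$$F(\lambda P)-F(\lambda P')=A(\lambda)\cdot\bigl(F(P)-F(P')\bigr).\tag{2}$$

*Finding $A$.* In (2), take a single cluster of degree $u$, with $J=1$ in $P$ and $J=0$ in $P'$. We get $A(\lambda u)=A(\lambda)A(u)$. For $u>0$, it follows that $A(u)A(1/u)=1$ and $A(u)=A(\sqrt u)^2$, so $A(u)>0$. Proposition 1, applied to $\log A(e^t)$, gives $A(u)=u^m$ for $u>0$. Non-triviality gives $m\neq0$, and then $A(0)=2^mA(0)$ gives $A(0)=0$.

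*Finding $B$.* In (2), take degrees $(u+v,\,0)$ in $P$ and $(u,\,v)$ in $P'$, with all distances zero. The result is $f(u+v)=f(u)+f(v)$, where $f(u)=B(\lambda u)-\lambda^mB(u)$. Since $f(1)=B(\lambda)$, Proposition 1 gives

$$B(\lambda u)=\lambda^mB(u)+u\,B(\lambda).\tag{3}$$

If $m\ne1$, use (3) to compute $B(2\cdot u)=B(u\cdot 2)$ in both ways, for $u>0$:

$$2^mB(u)+u\,B(2)=u^mB(2)+2B(u).$$

Hence $B(u)=c\,(u^m-u)$ with $c=B(2)/(2^m-2)$, and the method is equivalent to $(u^m,\,c\,u^m)$.

If $m=1$, dividing (3) by $\lambda u$ shows that $B(e^t)/e^t$ is additive in $t$. By Proposition 1 it equals $c\,t$ for some $c$, so $B(u)=c\,u\log u$.

Both formulas also hold at $u=0$, since $B(0)=0$. ∎

*Comment.* The proof is now complete. Proposition 2 also holds under three other readings of Definition 1.

**Arbitrary real $J_{xi}$.** The "if" part never uses the sign of $J_{xi}$, and the "only if" part needs only non-negative values.

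**One object and two clusters.** As in [3], it is enough to assume invariance in this case. One-cluster comparisons can be padded with an identical second cluster. A third cluster was used only in finding $B$, where $A(u)=u^m$ was already known and the case $u=0$ is trivial. For $u>0$, the first cluster can itself be the counterweight: give it squared distances $K,K'\ge0$ with

$$F(P)+(u+v)^mK=F(P')+u^mK'.$$

Rescaling multiplies both added terms by $\lambda^m$, which gives the required instance of (2).

**Strictly positive degrees.** Suppose that $A$ and $B$ are defined only on $(0,\infty)$. Identity (2) and the formula for $A$ are obtained as before, since they need no normalization of $B$. Put $f_\lambda(u)=B(\lambda u)-\lambda^mB(u)$.

By (2), the sum $f_\lambda(u)+f_\lambda(v)$ depends only on $u+v$. So $f_\lambda(1+t)-f_\lambda(1)$ is additive, and hence linear, for $t\ge0$. Since $f_\lambda(u)+f_\lambda(2)=f_\lambda(1+u)+f_\lambda(1)$, we have $f_\lambda(u)=p_\lambda u+q_\lambda$ for all $u>0$.

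Adding $c_0+c_1u$ to $B$ changes $q_2$ by $(1-2^m)c_0$, so we can arrange that $q_2=0$ and $B(1)=0$. Comparing constant terms in the identity

$$f_\lambda(2u)-2^mf_\lambda(u)=f_2(\lambda u)-\lambda^mf_2(u)$$

then gives $q_\lambda=0$. Therefore $f_\lambda(u)=u\,f_\lambda(1)=u\,B(\lambda)$. This is (3), and the proof ends as above.
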